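# Sharp Worst-Case Bounds for the Projection-Like Method with Inertial Parameters in [0, 1]

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dechboon, Kumam and Chaipunya observed that an inertial step makes the projection-like method for generalized Nash equilibria about twice as fast. We ask how much the best choice of inertial parameters can gain. Consider solvable problems with a pseudo monotone Lipschitz mapping, scaled so that the line search accepts the unit step, and start the method from rest. For a fixed feasible set and parameters in $[0,c]$ with $c\le1$, the best achievable worst-case number of iterations to reach residual $\varepsilon$ has order $(1-c)\varepsilon^{-4}+\varepsilon^{-3}$. A restart rule, whose threshold is set from bounds on the data, attains this order. A three-player game shows that no parameter sequence in $[0,c]$ does better. For strongly monotone mappings the order is $(1-c)\varepsilon^{-2}+\varepsilon^{-1}$, up to a logarithmic factor. For moving feasible sets that contain the current point and a common solution, the order is $\varepsilon^{-4}$, and no nonnegative inertial parameters improve it.

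**Keywords:** Inertial method; Iteration complexity; Nash equilibrium problem; Projection-like method; Quasi-variational inequality

## 1. Introduction

In a generalized Nash game, player $i$ minimizes a cost $f_i(x_{-i},x_i)$ over a set $K_i(x_{-i})$ determined by the rivals. Suppose that these sets are closed and convex, and that each cost is convex and differentiable in its player's variable. Put $F=(\nabla_{x_i}f_i)_i$ and $K(x)=\prod_iK_i(x_{-i})$. The equilibria are then the solutions of the quasi-variational inequality

$$\bar x\in K(\bar x),\qquad \langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in K(\bar x),\tag{1.1}$$

see [1]. Equivalently, they are the zeros of the residual $r(x)=\|e(x)\|$, where $e(x)=x-P_{K(x)}(x-F(x))$.

Zhang, Qu and Xiu [2] introduced a projection-like method for (1.1). Dechboon, Kumam and Chaipunya [3] added an inertial step in the sense of [4, 5]. For $\mu,\vartheta\in(0,1)$ and $\rho\in(0,2)$, their iteration is

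$$\begin{cases}w_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad y_k=w_k-\beta_ke(w_k),\\ d_k=e(w_k)+F(y_k)/\beta_k,\qquad \alpha_k=\rho(1-\mu)\,r(w_k)^2/\|d_k\|^2,\\ x_{k+1}=P_{K(w_k)}(w_k-\alpha_kd_k),\end{cases}\tag{1.2}$$

where $\beta_k$ is the largest $\beta\in\{1,\vartheta,\vartheta^2,\dots\}$ such that

$$\langle F(w_k)-F(w_k-\beta e(w_k)),e(w_k)\rangle\le\mu\,r(w_k)^2.\tag{1.3}$$

The algorithm in [3] is printed with a minus sign before $F(y_k)/\beta_k$. We use the plus sign, as its convergence proof does. The parameters in [3] satisfy $0\le\gamma_k\le c<1$ and $\sum_k\gamma_k\|x_k-x_{k-1}\|^2<\infty$.

No rate is proved in [3], but the experiments there show a gain by a factor of about two. In one run on a two-variable game, inertia reduces the count from 11,509,127 to 4,944,104 iterations. This raises a question: *is the gain necessarily a constant factor, or can the choice of $\gamma_k$ alone change the order of complexity?*

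Inertia changes the order in convex minimization [6]. For monotone operators, better orders are known with anchoring or correction terms [7, 8]. The worst-case rates that we know for purely inertial schemes for variational inequalities and fixed point problems, such as those in [9–11], have the same order as without inertia.

In this paper, we answer the question for (1.2). We always start from rest, that is, $x_0=x_1$, and write

$$N(\varepsilon)=\inf\{k\ge1:r(x_k)\le\varepsilon\}.$$

Let $F$ be $\mu$-Lipschitz. For a Lipschitz mapping this can be arranged by multiplying all costs by one positive constant. With bounded initial data, the best achievable worst-case order of $N(\varepsilon)$ is as follows (Corollary 3.11).

| Problem class | Parameters | Order of $N(\varepsilon)$ |
|---|---|---|
| Fixed set, pseudo monotone | $0\le\gamma_k\le c\le1$ | $(1-c)\varepsilon^{-4}+\varepsilon^{-3}$ |
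| Fixed set, strongly monotone | $0\le\gamma_k\le c\le1$ | $(1-c)\varepsilon^{-2}+\varepsilon^{-1}$, up to a logarithm |
| Moving sets with $x\in K(x)$ and a common solution, pseudo monotone | $\gamma_k\ge0$ | $\varepsilon^{-4}$ |

Thus a fixed cap $c<1$ gains only a constant factor, whereas $c=1$ gains a full power of $\varepsilon$ on fixed sets. Fixed sets are the main case for games. Indeed, [3] assumes that $x\in K(x)$ throughout the product of the strategy sets, which makes every $K_i$ constant (compare [12, 13]). Also, under a shared convex constraint, every solution of the variational inequality on the shared set is a generalized Nash equilibrium [12].

Our rule keeps full momentum until a step is longer than a small multiple of $r(x_k)^2$, and then restarts. Restarting is a known device in minimization [14]. The closest rule we know is that of Li and Lin [15], who restart when the iterates have moved too far. Since there is no objective function here, we control the restarts through Fukushima's gap function [16].

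Our bounds measure what inertia contributes to (1.2). They are not lower bounds for other algorithms. The extragradient method, for instance, needs $O(\varepsilon^{-2})$ iterations on a fixed set [17], and methods of the present kind have been improved by changing their correction step [18, 19].

Section 2 collects the tools, and Section 3 proves the upper and lower bounds. Section 4 accounts for the eleven million iterations reported in [3]. Section 5 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $F:\mathcal H\to\mathcal H$ be $L$-Lipschitz, and let $K$ have nonempty closed convex values. We write $B(p,R)$ for a closed ball and put $\kappa=\rho(1-\mu)\in(0,2)$. The projection onto a nonempty closed convex set $X$ is nonexpansive, and a point $z\in X$ equals $P_X(u)$ if and only if

$$\langle u-z,y-z\rangle\le0\quad\text{for all }y\in X.\tag{2.1}$$

**Definition 2.1.** The mapping $F$ is

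(a) **pseudo monotone** on $X$ if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in X$;

(b) **strongly monotone** on $X$ with modulus $\nu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ for $x,y\in X$, and **monotone** if this holds with $\nu=0$.

Test (1.3) holds whenever $\beta L\le\mu$. Hence $\beta_k\ge\beta_*:=\min\{1,\vartheta\mu/L\}$, and $\beta_k\equiv1$ if $L\le\mu$. If $r(w_k)=0$, we set $x_{k+1}=w_k$. Otherwise we write the last line of (1.2) as

$$x_{k+1}=P_{K(w_k)}(w_k-\lambda_kG_k),\qquad G_k=\beta_ke(w_k)+F(y_k),\qquad \lambda_k=\frac{\kappa\beta_kr(w_k)^2}{\|G_k\|^2}.\tag{2.2}$$

The next lemma is the basic computation of [2, 3]. We retain two terms that can be negative when $w_k$ is infeasible.

**Lemma 2.2.** *Let $\beta_k$ satisfy (1.3), let $q\in K(w_k)$, and put $\Phi(u)=\langle F(u),u-q\rangle$. Then*

$$\langle G_k,w_k-q\rangle\ge(1-\mu)\beta_kr(w_k)^2+\beta_k\Phi(w_k)+\Phi(y_k).$$

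*If $G_k\ne0$, then*

$$\|x_{k+1}-q\|^2\le\|w_k-q\|^2-\lambda_k\big[(2-\rho)(1-\mu)\beta_kr(w_k)^2+2\beta_k\Phi(w_k)+2\Phi(y_k)\big].$$

*Proof.* Drop the index and write $e=e(w)$. By (2.1), $\langle e-F(w),w-e-q\rangle\ge0$, that is,
$$\langle e,w-q\rangle\ge\|e\|^2+\Phi(w)-\langle F(w),e\rangle.$$
Multiply by $\beta$, add the identity $\langle F(y),w-q\rangle=\Phi(y)+\beta\langle F(y),e\rangle$, and apply (1.3). This gives the first inequality. The second follows by expanding $\|w-\lambda G-q\|^2$. □

Now suppose that $K\equiv X$, and let $S^*$ be the solution set. If $F$ is pseudo monotone on $X$, Minty's lemma states that

$$S^*=\{q\in X:\langle F(x),x-q\rangle\ge0\text{ for all }x\in X\}.\tag{2.3}$$

In particular, $S^*$ is closed and convex. For $x\in X$, the regularized gap function [16] is

$$g(x)=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}=\langle F(x),e(x)\rangle-\tfrac12r(x)^2.$$

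**Lemma 2.3.** *Let $K\equiv X$. Then $e$ is $(2+L)$-Lipschitz on $\mathcal H$. For $x,x'\in X$ and $v=x'-x$,*

(a) $\langle F(x),e(x)\rangle\ge r(x)^2$, *and hence* $r(x)\le\|F(x)\|$ *and* $g(x)\ge r(x)^2/2$;

(b) $g(x')-g(x)\le\langle F(x),v\rangle+(1+L)r(x')\|v\|+\frac12\|v\|^2$.

*Proof.* The Lipschitz bound follows from nonexpansiveness, and (a) is (2.1) with $y=x$. For (b), take $y=x'-e(x')$ in the maximum defining $g(x)$. This gives
$$g(x')-g(x)\le\langle F(x')-F(x),e(x')\rangle+\langle F(x),v\rangle-\langle e(x'),v\rangle+\tfrac12\|v\|^2.\qquad\square$$

## 3. Main results

We begin with the upper bounds, under the following assumptions.

(B1) $K\equiv X$, where $X$ is closed and convex, and $S^*\ne\emptyset$.

(B2) $F$ is pseudo monotone on $X$.

(B3) $F$ is $L$-Lipschitz on $\mathcal H$.

---

**Algorithm 1** The projection-like method with a speed limit

**Initialization:** Choose $\mu,\vartheta\in(0,1)$, $\rho\in(0,2)$, $c\in[0,1]$, $\eta>0$ and $\mathrm{Tol}\ge0$. Take $x_0=x_1\in X$, $\gamma_1=0$, $\beta_0=1$ and $k=1$.

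**while** $r(x_k)>\mathrm{Tol}$ **do**

1. Compute $x_{k+1}$ by (1.2), where $\beta_k$ is the largest of $\beta_{k-1},\vartheta\beta_{k-1},\vartheta^2\beta_{k-1},\dots$ that satisfies (1.3).
2. Set
$$\gamma_{k+1}=\begin{cases}c&\text{if }\|x_{k+1}-x_k\|\le\eta\,r(x_k)^2\quad(\text{step }k\text{ is slow}),\\0&\text{otherwise}\quad(\text{step }k\text{ is fast}).\end{cases}$$
3. Increase $k$ by one.

**end while**

---

The rule uses only the residual that the stopping test already computes. The line search starts from its previous value. We still have $\beta_k\ge\beta_*$, and $\beta_k$ changes at most $\log\beta_*/\log\vartheta$ times. If $L\le\mu$, both line searches return $\beta_k\equiv1$, so Algorithm 1 is exactly (1.2) with a particular choice of $\gamma_k$.

For the analysis, take $\mathrm{Tol}=0$ and put

$$p=P_{S^*}(x_1),\qquad R=\|x_1-p\|,\qquad S_0=S^*\cap B(p,R).$$

Fix a positive $M\ge R+\|F(x_1)\|$. Our last assumption concerns the speed limit.

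(B4) $\eta=\sigma/M$ with $0<\sigma\le\sigma_0$, where $\sigma_0\in(0,1]$ is a sufficiently small constant depending only on $\rho,\mu,\vartheta,L$.

We decrease $\sigma_0$ finitely many times in the proofs. The letter $C$ denotes constants depending only on $\rho,\mu,\vartheta,L$, and in particular not on $\sigma$, $c$ or the dimension. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. We read $1/(1-c)$ as $+\infty$ when $c=1$, and abbreviate

$$e_k=e(x_k),\quad r_k=r(x_k),\quad g_k=g(x_k),\quad \varphi_k=\|F(x_k)\|,\quad v_k=x_{k+1}-x_k,\quad \delta_k=\|w_k-x_k\|.$$

The first lemma shows that a short extrapolation is harmless, even if it leaves $X$.

**Lemma 3.1.** *Suppose that (B1)–(B4) hold. Let $x_k\in X\cap B(p,R)$, $r_k>0$ and $\delta_k\le2\eta r_k^2$. Then step $k$ is well defined, and*

$$r(w_k)\asymp r_k,\quad \|G_k-F(x_k)\|\lesssim r_k,\quad \|G_k\|\asymp\varphi_k,\quad \lambda_k\asymp\frac{r_k^2}{\varphi_k^2},\quad \|v_k\|\lesssim r_k,\tag{3.1}$$

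$$\eta r_k\le\eta\varphi_k\lesssim\sigma,\qquad \eta^2r_k^2\lesssim\sigma^2\lambda_k.\tag{3.2}$$

*Moreover, with $a=(2-\rho)(1-\mu)\beta_*/16$,*

$$\|x_{k+1}-q\|^2\le\|w_k-q\|^2-2a\lambda_kr_k^2\quad\text{for all }q\in S_0.\tag{3.3}$$

*Proof.* We have $r_k\le\varphi_k\le\|F(x_1)\|+2LR\lesssim M$. This proves the first part of (3.2) and gives $\delta_k\lesssim\sigma r_k$. By Lemma 2.3, $|r(w_k)-r_k|\le C\sigma r_k\le r_k/2$. Hence $\|y_k-x_k\|\lesssim r_k$ and $\|G_k-F(x_k)\|\lesssim r_k$.

By (1.3) and Lemma 2.3,

$$\begin{aligned}\langle G_k,e(w_k)\rangle&\ge\langle F(w_k),e(w_k)\rangle-\mu r(w_k)^2\\&\ge\langle F(x_k),e_k\rangle-C\varphi_k\delta_k-\mu r(w_k)^2\ \ge\ (1-\mu-C\sigma)r_k^2.\end{aligned}$$

So $\|G_k\|\gtrsim r_k$ for small $\sigma_0$. Together with $\varphi_k\ge r_k$ and $\|G_k-F(x_k)\|\lesssim r_k$, this gives $\|G_k\|\asymp\varphi_k$. The estimate of $\lambda_k$ and the second part of (3.2) now follow from (2.2). Since $x_k\in X$, we also get $\|v_k\|\le\delta_k+\lambda_k\|G_k\|\lesssim r_k$.

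Let $q\in S_0$. The function $\Phi$ of Lemma 2.2 is nonnegative on $X$ by (2.3). The point $w_k$ lies within $\delta_k$ of $x_k\in X$, and $y_k$ lies within $\delta_k$ of $(1-\beta_k)x_k+\beta_k(w_k-e(w_k))\in X$. Since $r_k\le(2+L)R$, all four points lie in a ball $B(p,CR)$, on which $\Phi$ is $CM$-Lipschitz. Therefore
$$\min\{\Phi(w_k),\Phi(y_k)\}\ge-CM\delta_k\ge-C\sigma r_k^2.$$
The bracket in Lemma 2.2 is thus at least $(4a-C\sigma)r_k^2\ge2ar_k^2$. □

Next we show that each decrease of the squared distance is repeated, with discount factor $c$, until the next restart.

**Lemma 3.2.** *Suppose that (B1)–(B4) hold. Then the hypotheses of Lemma 3.1 hold at every step of Algorithm 1. For all $q\in S_0$,*

$$u_k:=\|x_k-q\|^2-\|x_{k+1}-q\|^2\ \ge\ a\sum_{j=1}^k\gamma_{j+1}\cdots\gamma_k\,\lambda_jr_j^2,\tag{3.4}$$

*where the empty product is $1$.*

*Proof.* We use induction on $k$. The hypotheses hold for $k=1$. Suppose that they hold up to $k$. We have the identity

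$$\|w_k-q\|^2=\|x_k-q\|^2-\gamma_ku_{k-1}+\gamma_k(1+\gamma_k)\|v_{k-1}\|^2.$$

If $\gamma_k>0$, then step $k-1$ is slow, and (3.2) gives
$$2\|v_{k-1}\|^2\le2\eta^2r_{k-1}^4\le a\lambda_{k-1}r_{k-1}^2$$
for small $\sigma_0$. Put $\tilde u_k=u_k-a\lambda_kr_k^2$ and $\tilde u_0=0$. Then (3.3) yields
$$\tilde u_k\ge\gamma_k\tilde u_{k-1}+a\lambda_kr_k^2,$$
and iterating proves (3.4). Taking $q=p$ gives $x_{k+1}\in B(p,R)$.

If step $k$ is fast, then $\delta_{k+1}=0$. If it is slow, then $r_{k+1}\ge(1-C\sigma)r_k$, so $\delta_{k+1}\le\eta r_k^2\le2\eta r_{k+1}^2$. □

This proof also shows that $\sum_k\gamma_k\|x_k-x_{k-1}\|^2\le R^2/2$. Hence the summability condition of [3] holds automatically.

It remains to show that restarts are not too frequent. Fix a window $m\le k\le n$ of performed steps. Sums without limits run over this window. Define

$$\Psi_m=\operatorname{dist}(x_m,S^*)^2+g_m,\qquad t_k=\min\Big\{\eta r_k,\frac{\lambda_k}{1-c}\Big\},\qquad T=\sum t_kr_k^2,$$

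$$D_k=(1-\gamma_{k+1})\frac{\|v_k\|^2}{\lambda_k}.$$

The number $t_k$ acts as an effective step size, and $D_k$ measures the kinetic energy discarded after step $k$.

Cut the window after every fast step, and call the pieces *runs*. If $j$ lies in a run with last index $\ell$, put $n_j=\ell-j+1$. The point $q=P_{S^*}(x_m)$ belongs to $S_0$, because $\|q-p\|\le\|x_m-p\|$. Sum (3.4) over the window for this $q$, and use
$$1+c+\dots+c^{n_j-1}\ge\frac{n_j}{1+n_j(1-c)}.$$
We obtain

$$\sum\lambda_jr_j^2\min\Big\{n_j,\frac1{1-c}\Big\}\lesssim\Psi_m.\tag{3.5}$$

For $k$ in the window, (3.2) and (3.4) also give

$$\delta_k^2/\lambda_k\lesssim r_k^2\lesssim\|x_k-q\|^2\le\Psi_m.\tag{3.6}$$

**Lemma 3.3.** *Suppose that (B1)–(B4) hold. Then $\sum\big(D_k+r_k\|v_k\|\big)\lesssim\Psi_m+T$.*

*Proof.* By (3.1), $r_{k+1}\lesssim r_k$. Lemma 2.3(b) and (3.1) therefore give

$$g_{k+1}-g_k\le\langle G_k,v_k\rangle+Cr_k\|v_k\|.\tag{3.7}$$

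By (2.1),

$$\lambda_k\langle G_k,x_{k+1}-y\rangle\le\langle\gamma_kv_{k-1}-v_k,x_{k+1}-y\rangle\quad\text{for all }y\in X.\tag{3.8}$$

Taking $y=x_k$ yields $2\lambda_k\langle G_k,v_k\rangle\le\gamma_k^2\|v_{k-1}\|^2-\|v_k\|^2$. Insert this into (3.7) and sum. Since $g_{n+1}\ge0$ and $1-\gamma_{k+1}^2\ge1-\gamma_{k+1}$, we get

$$\sum D_k\le2g_m+\frac{\delta_m^2}{\lambda_m}+\sum_{k=m}^{n-1}J_k+C\sum r_k\|v_k\|,\qquad J_k=\gamma_{k+1}^2\|v_k\|^2\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big).$$

If step $k$ is fast, then $J_k=0$. If $\beta_{k+1}\ne\beta_k$, then $J_k\le\delta_{k+1}^2/\lambda_{k+1}\lesssim\Psi_m$ by (3.6), and this happens at most $C$ times.

In the remaining case, step $k$ is slow and $\beta_{k+1}=\beta_k$. Then $\|w_{k+1}-w_k\|\le4\eta r_k^2$, so
$$\|e(w_{k+1})-e(w_k)\|+\|G_{k+1}-G_k\|\lesssim\eta r_k^2.$$
Both $r(w_k)$ and $\|G_k\|$ are $\gtrsim r_k$. Hence (2.2) gives $|\lambda_k/\lambda_{k+1}-1|\lesssim\eta r_k$, and by (3.2),
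$$J_k\lesssim\|v_k\|\,\eta^2r_k^3/\lambda_k\lesssim r_k\|v_k\|.$$
Altogether,

$$\sum D_k\lesssim\Psi_m+\sum r_k\|v_k\|.\tag{3.9}$$

For every $\tau\in(0,1]$ we have

$$r_k\|v_k\|\le\tau D_k+\tau^{-1}(\lambda_k+t_k)r_k^2.\tag{3.10}$$

For a fast step this is Young's inequality. For a slow step the left side is at most $\eta r_k^3$. If $c<1$, it is also at most $\tau D_k+\tau^{-1}\lambda_kr_k^2/(1-c)$, again by Young's inequality.

Finally, $\sum\lambda_kr_k^2\lesssim\Psi_m$ by (3.5). Insert (3.10) into (3.9), and fix $\tau$ small enough to absorb $\sum D_k$ on the left. This bounds $\sum D_k$, and (3.10) then bounds $\sum r_k\|v_k\|$. □

**Lemma 3.4.** *Suppose that (B1)–(B4) hold. Then $T\lesssim\Psi_m$.*

*Proof.* Fix $\tau\in(0,1]$. Call an index $j$ *early* if $n_j\lambda_j\ge\tau\eta r_j$, and *late* otherwise. An early index satisfies $t_j\le\tau^{-1}\lambda_j\min\{n_j,1/(1-c)\}$. By (3.5), the early indices contribute at most $C\Psi_m/\tau$ to $T$.

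Consider a run that contains a late index. Let $j$ be its first late index and $\ell$ its last index. By (3.2),
$$n_j\eta r_j\le\eta^2r_j^2/\lambda_j\lesssim\sigma^2.$$
We claim that, for $j\le i\le\ell$,

$$\|x_i-x_j\|\le4(i-j)\eta r_j^2,\qquad |r_i-r_j|\le\frac{r_j}2,\qquad |\varphi_i-\varphi_j|\le\frac{\varphi_j}2.$$

The first inequality gives $\|x_i-x_j\|\lesssim\sigma^2r_j$, which implies the other two for small $\sigma_0$. If $i<\ell$, then step $i$ is slow, so $\|v_i\|\le\eta r_i^2\le4\eta r_j^2$. The claim follows by induction on $i$.

By the claim and (3.1), $\lambda_\ell\asymp\lambda_j$. Therefore

$$\sum_{i=j}^{\ell}t_ir_i^2\lesssim n_j\eta r_j^3\le\tau\frac{\eta^2r_j^4}{\lambda_j}\lesssim\tau\frac{\eta^2r_\ell^4}{\lambda_\ell}.$$

If step $\ell$ is fast, the last expression is at most $\tau D_\ell$. Otherwise $\ell=n$, and it is at most $C\tau\Psi_m$ by (3.2) and (3.6). Summing over the runs and applying Lemma 3.3 gives
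$$T\le C\Psi_m/\tau+C\tau(\Psi_m+T),$$
with $C$ independent of $\tau$. Choose $\tau$ so that $C\tau\le1/2$. □

To state the complexity bounds, put

$$Q(\varepsilon)=\frac{M}{\sigma\varepsilon}+\frac{(1-c)M^2}{\varepsilon^2}.$$

Since $\lambda_k\gtrsim r_k^2/M^2$, we have

$$t_k\gtrsim1/Q(\varepsilon)\quad\text{whenever }r_k>\varepsilon.\tag{3.11}$$

**Theorem 3.5.** *Suppose that (B1)–(B4) hold. For every $c\in[0,1]$ and $\varepsilon>0$, Algorithm 1 satisfies*

$$N(\varepsilon)\le1+CMR\Big(\frac{M}{\sigma\varepsilon^3}+\frac{(1-c)M^2}{\varepsilon^4}\Big).$$

*Either it stops at a solution, or $r(x_k)\to0$. In the latter case, if $\dim\mathcal H<\infty$ or $F$ is monotone on $X$, then $\{x_k\}$ converges weakly to a solution.*

*Proof.* We have $\Psi_1\le R^2+\varphi_1r_1\lesssim MR$. By Lemma 3.4 and (3.11), at most $CMR\,Q(\varepsilon)/\varepsilon^2$ indices satisfy $r_k>\varepsilon$. This proves the bound and shows that $r_k\to0$ for an infinite sequence.

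Let $\tilde x\in X\cap B(p,R)$ be a weak cluster point. In finite dimensions, $r(\tilde x)=0$ by continuity. In general, (2.1) gives $\langle F(x_k)-e_k,y-x_k+e_k\rangle\ge0$ for $y\in X$, so $\liminf_k\langle F(x_k),y-x_k\rangle\ge0$. If $F$ is monotone, it follows that $\langle F(y),y-\tilde x\rangle\ge0$, and $\tilde x\in S^*$ by (2.3).

In both cases, all weak cluster points lie in $S_0$. By (3.4), $\|x_k-q\|$ is nonincreasing for every $q\in S_0$. A sequence with these two properties converges weakly to a point of $S_0$ [20, Theorem 5.5]. □

For strongly monotone problems we need Lemma 3.4 with the gap function in place of the squared residual.

**Lemma 3.6.** *Suppose that (B1)–(B4) hold. Then $\sum t_kg_{k+1}\lesssim\Psi_m$.*

*Proof.* Take $y=x_k-e_k$ in (3.8), so that $x_{k+1}-y=e_k+v_k$. By (3.1) and (3.7), $\langle G_k,e_k+v_k\rangle\ge g_{k+1}-Cr_k^2$. Also $\langle\gamma_kv_{k-1}-v_k,v_k\rangle\le\delta_k^2/4\lesssim\lambda_kr_k^2$. Hence

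$$\lambda_kg_{k+1}\le\langle\gamma_kv_{k-1}-v_k,e_k\rangle+C\lambda_kr_k^2.$$

Multiply by $\omega_k=\min\{\eta\varphi_k^2/r_k,\,1/(1-c)\}$, which satisfies $\omega_k\lambda_k\asymp t_k$. Summation by parts gives

$$\sum\omega_k\lambda_kg_{k+1}\le CT+\omega_mr_m\delta_m+\omega_nr_n\|v_n\|+\sum_{k=m}^{n-1}\|v_k\|\,\|\gamma_{k+1}\omega_{k+1}e_{k+1}-\omega_ke_k\|.$$

We estimate the terms using $\omega_kr_k\le\eta\varphi_k^2$. By (3.2) and (3.6), $\omega_mr_m\delta_m\lesssim\Psi_m$. The same bound holds for $\omega_nr_n\|v_n\|$ if step $n$ is slow. A fast step $k\le n$ contributes at most
$$\eta\varphi_k^2\|v_k\|\le\varphi_k^2\|v_k\|^2/r_k^2\lesssim D_k.$$

For a slow step $k<n$, the ratios $r_{k+1}/r_k$ and $\varphi_{k+1}/\varphi_k$ differ from $1$ by at most $C\|v_k\|/r_k\lesssim\sigma$. The same then holds for $\omega_{k+1}/\omega_k$. Thus

$$\|c\,\omega_{k+1}e_{k+1}-\omega_ke_k\|\lesssim\omega_k\|v_k\|+(1-c)\omega_kr_k\le(\eta^2\varphi_k^2+1)r_k\lesssim r_k,$$

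and the step contributes at most $Cr_k\|v_k\|$. Lemmas 3.3 and 3.4 complete the proof. □

**Theorem 3.7.** *Suppose that (B1)–(B4) hold and that $\operatorname{dist}(x,S^*)\le E\,r(x)$ on $X\cap B(p,R)$. For $0<\varepsilon<r_1$, Algorithm 1 satisfies*

$$N(\varepsilon)\le2+(1+\Lambda)\log\frac{2(1+\Lambda)g_1}{\varepsilon^2},\qquad\Lambda=C(1+E^2)Q(\varepsilon).$$

*If $F$ is strongly monotone on $X$ with modulus $\nu$, one may take $E=(1+L)/\nu$.*

*Proof.* By Lemma 2.3(a), $\Psi_m\le(1+2E^2)g_m$. Let $\bar n=N(\varepsilon)-1$ and $\Sigma_m=g_m+\dots+g_{\bar n}$. For $1\le m<\bar n$, Lemma 3.6 on the window $[m,\bar n-1]$ and (3.11) give
$$\Sigma_{m+1}\le\Lambda g_m=\Lambda(\Sigma_m-\Sigma_{m+1}).$$
Hence $\Sigma_1\le(1+\Lambda)g_1$, and

$$\frac{\varepsilon^2}2\le g_{\bar n}=\Sigma_{\bar n}\le\Big(1-\frac1{1+\Lambda}\Big)^{\bar n-1}(1+\Lambda)g_1.$$

Taking logarithms proves the bound.

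For the last statement, let $x\in X$. By (2.1) and $p\in S^*$, we have $\langle e(x)-F(x)+F(p),x-e(x)-p\rangle\ge0$. This implies $\nu\|x-p\|^2\le(1+L)r(x)\|x-p\|$. □

We turn to the lower bounds. They allow the parameters to be chosen with full knowledge of the problem. The main tool concerns a planar spiral, along which old momentum turns outward as the iterate rotates.

**Lemma 3.8.** *Let $0<s\le1/4$, $0\le b_k\le1/2$ and $\gamma_k\ge0$. In $\mathbb C$, put $\tau_k=1+b_k(\mathrm i-s)$, $\zeta_0=\zeta_1=1$, and*

$$\zeta_{k+1}=\tau_k\big(\zeta_k+\gamma_k(\zeta_k-\zeta_{k-1})\big).$$

*Then $\zeta_k\ne0$ and $|\tau_k|\ge(1+s^2)^{-1/2}$. The numbers $U_k=\max\{0,\log|\zeta_k/\zeta_{k+1}|\}$ satisfy*

(a) $U_k\le s^2$;

(b) $U_k\le c\big(U_{k-1}-U_{k-1}^2/(4s^2)\big)+2sb_k$ *whenever* $\gamma_k\le c\le1$.

*Proof.* Consider the cone $\Gamma=\{z:\operatorname{Im}z\ge0,\ \operatorname{Re}z+s\operatorname{Im}z\ge0\}$. Every $z\in1+\Gamma$ has an argument $\chi\in[0,3\pi/4]$ and satisfies $|z|(\cos\chi+s\sin\chi)\ge1$. Consequently,

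$$|z|\ge(1+s^2)^{-1/2}\qquad\text{and}\qquad|z|\ge\exp(-s\chi).\tag{3.12}$$

This applies to $\tau_k$, whose argument is at most $\pi/4$.

We show by induction that $q_k=\zeta_k/\zeta_{k-1}$ has an argument $\theta_k\in[0,\pi]$ with $|q_k|\ge\exp(-s\theta_k)$. This holds for $q_1=1$. Suppose that it holds for $q_k$. The function $\exp(s\theta)(\cos\theta-s\sin\theta)$ equals $1$ at $0$ and has derivative $-(1+s^2)\exp(s\theta)\sin\theta\le0$ on $[0,\pi]$. So $|q_k|\ge\cos\theta_k-s\sin\theta_k$, which shows that $1-1/q_k\in\Gamma$. Hence
$$z_k:=1+\gamma_k(1-1/q_k)\in1+\Gamma.$$
Since $q_{k+1}=\tau_kz_k$, the second bound in (3.12) completes the induction. The first bound gives $|q_{k+1}|\ge(1+s^2)^{-1}$, which proves (a).

For (b), note that $-\log|\tau_k|\le-\log(1-sb_k)\le2sb_k$. Write $\theta=\theta_k$, $u=-\log|q_k|\le s\theta$, and $P=\exp(u)\cos\theta-1$. Then $\operatorname{Re}z_k=1-\gamma_kP$. If $P\le0$, then $|z_k|\ge1$, and (b) follows because its first term is nonnegative by (a).

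If $P>0$, then $u=U_{k-1}>0$ and $\theta<\pi/2$, so $\cos\theta\le\exp(-\theta^2/2)$. Thus $P\le\exp(y)-1$, where $y=u-\theta^2/2\in(0,1/16]$. On this interval, $-\log(2-\exp y)\le y+2y^2$. Moreover, $2y^2\le2s^2\theta^2\le\theta^2/4$. Since $|z_k|\ge1-cP\ge(1-P)^c$, we obtain

$$-\log|z_k|\le c\Big(u-\frac{\theta^2}4\Big)\le c\Big(u-\frac{u^2}{4s^2}\Big).\qquad\square$$

**Theorem 3.9.** *Let $0<\varepsilon\le\min\{1/4,\mu/2\}$. There are two games satisfying (B1)–(B3) with $L=\mu$, and starting points with $R+\|F(x_1)\|\le3$, such that the following holds for (1.2), for every $c\in[0,1]$ and every sequence $\{\gamma_k\}\subseteq[0,c]$.*

(a) *The first game has three players and a monotone affine mapping, and*
$$N(\varepsilon)\ge\max\Big\{\frac{1-c}{195\,\varepsilon^4},\ \frac1{35\,\varepsilon^3}\Big\}.$$

(b) *The second game has two players and an affine mapping that is strongly monotone with modulus $\mu$, and*
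$$N(\varepsilon)\ge\max\Big\{\frac{1-c}{32\,\varepsilon^2},\ \frac1{6\,\varepsilon}\Big\}.$$

*Proof.* In each case we may assume that $N=N(\varepsilon)$ is finite.

(a) The players choose $a_1,a_2\in\mathbb R$ and $a_3\ge0$. Their costs are $2\varepsilon a_1a_2$, $-2\varepsilon a_1a_2$ and $a_3$. With $\zeta=a_1+\mathrm ia_2$, we have
$$X=\mathbb C\times[0,\infty),\qquad F(\zeta,a_3)=(-2\mathrm i\varepsilon\zeta,1).$$
The unique solution is the origin. Start at $(1,0)$.

At a point $(w,0)$ we find $e=(-2\mathrm i\varepsilon w,0)$, $\beta=1$, and

$$d=\big(-4\varepsilon(\mathrm i-\varepsilon)w,\,1\big),\qquad \alpha=\frac{4\kappa\varepsilon^2|w|^2}{1+16\varepsilon^2(1+\varepsilon^2)|w|^2}\le\min\Big\{\frac12,\,8\varepsilon^2|w|^2\Big\}.$$

So $x_k=(\zeta_k,0)$, where $\zeta_k$ is as in Lemma 3.8 with $s=\varepsilon$ and $b_k=4\varepsilon\alpha_k$. Since $r(x_k)=2\varepsilon|\zeta_k|$, we have $|\zeta_N|\le1/2$.

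Let $m<N$ be the last index with $|\zeta_m|\ge1$. Then
$$\sum_{k=m}^{N-1}U_k\ge\log2>\frac23,$$
and Lemma 3.8(a) gives $N\varepsilon^2\ge2/3$. For $m\le k<N$ we have $\|w_k\|=|\zeta_{k+1}|/|\tau_k|\le\sqrt2$, and hence $b_k\le64\varepsilon^3$.

Put $\psi(U)=(1-c)U+cU^2/(4\varepsilon^2)$. For $0\le U\le\varepsilon^2$,
$$\max\{(1-c)U,\ U^2/(4\varepsilon^2)\}\le\psi(U)\le U.$$
Lemma 3.8(b) gives $\psi(U_{k-1})\le U_{k-1}-U_k+128\varepsilon^4$ for $m<k<N$. Sum these inequalities and add $\psi(U_{N-1})\le U_{N-1}$ to obtain

$$\sum_{k=m}^{N-1}\psi(U_k)\le\varepsilon^2+128\varepsilon^4N\le130\,\varepsilon^4N.$$

The left side is at least $2(1-c)/3$. By the Cauchy–Schwarz inequality, it is also at least $1/(9\varepsilon^2N)$. Both bounds follow.

(b) The players choose $a_1\in\mathbb R$ and $a_2\ge0$, with costs $\mu a_1^2/2$ and $a_2+\mu a_2^2/2$. Start at $(2\varepsilon/\mu,0)$. At a point $(w,0)$ we have $e=(\mu w,0)$, $\beta=1$, $d=(\mu(2-\mu)w,1)$ and $\alpha\le2\mu^2w^2$. Thus $x_k=(\xi_k,0)$ for real numbers $\xi_k$.

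Let $N'\le N$ be the first index with $\xi_{N'}\le\varepsilon/\mu$, and put $\Delta_k=\xi_{k-1}-\xi_k$. By induction, for $1\le k<N'$ we have $0\le\Delta_k<\varepsilon/\mu$. Hence $0<\xi_k-\gamma_k\Delta_k\le2\varepsilon/\mu$, and
$$0\le\Delta_{k+1}\le c\Delta_k+32\varepsilon^3.$$
Since $\Delta_1=0$, it follows that
$$\varepsilon\le\xi_1-\xi_{N'}\le32\varepsilon^3N\min\{N,1/(1-c)\},$$
which proves (b). □

We now allow the feasible set to move. We use assumptions (A1)–(A3) of [3], imposed on the whole space so that they also cover extrapolated points.

(A) $F$ is pseudo monotone on $\mathcal H$, $x\in K(x)$ for all $x\in\mathcal H$, and some point $p\in\bigcap_xK(x)$ satisfies $\langle F(p),y-p\rangle\ge0$ for all $y\in\bigcup_xK(x)$.

In this setting we put $R=\|x_1-p\|$.

**Theorem 3.10.** (a) *Suppose that (A) and (B3) hold. Then (1.2) with $\gamma_k\equiv0$ satisfies $N(\varepsilon)\le1+CR^4/\varepsilon^4$.*

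(b) *For every sufficiently small $\varepsilon>0$, there is a problem in $\mathbb R^4$ satisfying (A), in which $F$ is linear, monotone and $\mu$-Lipschitz, and $K$ has compact values and is $2$-Lipschitz in the Hausdorff distance. From a starting point with $R=1$, iteration (1.2) satisfies*
$$N(\varepsilon)\ge\frac{\mu^2}{384\,\varepsilon^4}$$
*for every sequence $\{\gamma_k\}\subseteq[0,\infty)$.*

*Proof.* (a) Since $\bigcup_xK(x)=\mathcal H$, we have $F(p)=0$. So $\Phi\ge0$ on $\mathcal H$ for $q=p$. While $r_k>0$, Lemma 2.2 gives $G_k\ne0$ and the estimate of [2],
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\rho(2-\rho)(1-\mu)^2\beta_*^2\,r_k^4/\|G_k\|^2.$$
Because $x_k\in K(x_k)$, we have $r_k\le\|F(x_k)\|\le LR$, and hence $\|G_k\|\lesssim R$. Therefore $\sum_kr_k^4\lesssim R^4$.

(b) Identify $\mathbb R^4$ with the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. Let $F(x)=\mu\mathbf ix$, which is skew-symmetric and hence monotone. With $t=2\varepsilon$, define

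$$\hat e=\frac{4t^2}\mu\mathbf i+t\mathbf j,\qquad z=1-\hat e,\qquad \hat d=\hat e+\mu\mathbf iz=4t^2+\Big(\mu+\frac{4t^2}\mu\Big)\mathbf i+t\mathbf j-\mu t\mathbf k,$$

$$\alpha=\kappa|\hat e|^2/|\hat d|^2,\qquad \tau=1-\alpha\hat d,\qquad \Omega=\operatorname{conv}\{0,1,z,\tau\},\qquad K(x)=\Omega x.$$

Each $K(x)$ contains $0$ and $x$, so (A) holds with $p=0$. For small $t$ we have $\Omega\subseteq B(0,2)$, which gives the Lipschitz bound on $K$.

We claim that $P_\Omega(1-\mu\mathbf i)=z$. The vector $\hat n=1-\mu\mathbf i-z=\hat e-\mu\mathbf i$ is purely imaginary. As $t\to0$,

$$\langle0-z,\hat n\rangle=\langle1-z,\hat n\rangle=|\hat e|^2-4t^2=-3t^2+o(t^2),$$

$$\langle\tau-z,\hat n\rangle=\langle\hat e,\hat n\rangle-\alpha\langle\hat d,\hat n\rangle=(\kappa-3)t^2+o(t^2).$$

These numbers are negative for small $t$, so the claim follows from (2.1).

Right multiplication by $w\ne0$ is a linear similarity. Hence $P_{K(w)}(uw)=P_\Omega(u)w$ for every quaternion $u$. It follows that $e(w_k)=\hat ew_k$, $\beta_k=1$, $d_k=\hat dw_k$, $\alpha_k=\alpha$ and $x_{k+1}=\tau w_k$.

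Write $\tau=1+b(I-s)$, where
$$I=-\frac{\operatorname{Im}\hat d}{|\operatorname{Im}\hat d|},\qquad b=\alpha|\operatorname{Im}\hat d|,\qquad s=\frac{4t^2}{|\operatorname{Im}\hat d|}\le\frac{16\varepsilon^2}\mu.$$
Since $I^2=-1$, the iterates from $x_0=x_1=1$ stay in $\operatorname{span}\{1,I\}\cong\mathbb C$, and Lemma 3.8 applies for small $\varepsilon$. We have $r(x_k)=|\hat e||x_k|\ge2\varepsilon|x_k|$. So $r(x_k)\le\varepsilon$ forces $|x_k|\le1/2$, and Lemma 3.8(a) gives $N(\varepsilon)s^2\ge\log2>2/3$. □

Taking $M=3$ and $\sigma=\sigma_0$ in Theorems 3.5 and 3.7, and comparing with Theorems 3.9 and 3.10, we obtain the table of Section 1.

**Corollary 3.11.** *Fix $\rho,\mu,\vartheta$. Consider (1.2) started from rest, on problems with a $\mu$-Lipschitz mapping and $R+\|F(x_1)\|\le3$. As $\varepsilon\to0$, the smallest worst-case value of $N(\varepsilon)$ achievable by a rule for choosing $\gamma_k\in[0,c]$ has the following order, uniformly in $c$.*

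(a) *Under (B1)–(B2), with $x_1\in X$ and $0\le c\le1$, the order is $(1-c)\varepsilon^{-4}+\varepsilon^{-3}$.*

(b) *If, in addition, $F$ is strongly monotone with a fixed modulus $\nu\in(0,\mu]$, the order is $(1-c)\varepsilon^{-2}+\varepsilon^{-1}$, up to a factor $O(\log(1/\varepsilon))$.*

(c) *Under (A), with $0\le c\le\infty$, the order is $\varepsilon^{-4}$.*

In particular, the cap $c=1-\varepsilon$, which lies in the range allowed in [3], already gives the order $\varepsilon^{-3}$ in (a).

## 4. Numerical results

We report no new computer experiments. Instead, we calculate by hand the leading term of the longest runs in [3, Table 1].

**Example 4.1.** In Harker's game [1], two players choose $a_1,a_2\in[0,10]$ subject to $a_1+a_2\le15$, and

$$F(a_1,a_2)=\Big(2a_1+\tfrac83a_2-34,\ \tfrac54a_1+2a_2-\tfrac{97}4\Big).$$

As in [3], take $\mu=0.3$, $\vartheta=0.5$ and $\rho=1.99$, so that $\kappa=1.393$. At $w=(10,5-h)$ with $0<h\le5$, we find $K(w)=[0,10]\times[0,5]$, $e(w)=(0,-h)$, $\beta=1/8$ and
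$$G=-\Big(\tfrac23+\tfrac73h,\ \tfrac74+\tfrac{15}8h\Big).$$
The next iterate lies on the same edge, with $h$ replaced by $h-A(h)h^2$, where

$$A(h)=\frac{\kappa}{8}\cdot\frac{\frac74+\frac{15}8h}{\|G\|^2},\qquad 0<A(h)h<1,\qquad \frac1{A(0)}=\frac{4040}{351.036}=11.508791\ldots$$

Let $\gamma_k\equiv\gamma\in[0,1)$, $x_k=(10,5-h_k)$, $\Delta_k=h_{k-1}-h_k$ and $\hat h_k=h_k-\gamma\Delta_k$. Then
$$\Delta_{k+1}=\gamma\Delta_k+A(\hat h_k)\hat h_k^2.$$
If $h_0=h_1>0$ is small enough, induction shows that $h_k$ and $\hat h_k$ stay positive and that $q_k=\Delta_k/h_k^2\le2\max_{[0,5]}A/(1-\gamma)$. Hence $h_k\downarrow0$ and $q_{k+1}=\gamma q_k+A(0)+o(1)$. Therefore $1/h_k-1/h_{k-1}\to A(0)/(1-\gamma)$, and

$$\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=(1-\gamma)\cdot11.508791\ldots\tag{4.1}$$

For $\gamma=0$ no smallness is needed, because $A(h)h<1$. So (4.1) then covers the starting point $(10,0)$ used in [3].

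**Table 1.** Iteration counts for $\varepsilon=10^{-6}$.

| $\gamma$ | Leading term from (4.1) | Reported in [3], from $(10,0)$ |
|---|---|---|
| $0$ | 11,508,791 | 11,509,127 |
| $0.57$ | 4,948,780 | 4,944,104 |

The second row is only a comparison. It reads the inertial parameter of [3] as $0.6$ times the cap $0.95$, and for $\gamma>0$ we proved (4.1) only for starting points near $(10,5)$. With this reading, the reported gain of $2.328$ agrees closely with $1/(1-\gamma)=2.326$.

These runs have order $\varepsilon^{-1}$, so they are well below the strongly monotone worst case for fixed $c<1$. Theorem 3.7 does not claim to shorten them.

## 5. Conclusion

In the worst case, inertial parameters bounded away from $1$ speed up the projection-like method by a constant factor at most. On a fixed feasible set, full inertia with a speed limit lowers the order from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ for pseudo monotone Lipschitz mappings, and no rule with parameters in $[0,1]$ improves this order. On moving sets satisfying (A), no nonnegative inertia lowers the worst-case order.

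The speed limit requires bounds on $L$ and on $R+\|F(x_1)\|$. When $L>\mu$, our accelerated bounds also use a line search that starts from its previous value. We have not determined whether the logarithm in Theorem 3.7 is necessary, or whether parameters larger than $1$ can lower the order further on fixed sets.
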